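# One change, how many cuts? Binary segmentation with first-vs-full and first-vs-last U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *first-vs-full* and *first-vs-last* versions of the U-statistic CUSUM test are asymptotically equivalent and detect the same single changes. Both may attain their maximum at the wrong place. We ask what binary segmentation does in that case, and find that the two versions behave very differently. With a polynomial threshold, *first-vs-full* returns $O(K\log\log n)$ points for $K$ changes, whatever the kernel, the distributions and the locations. *First-vs-last* can return of order $\log n$ points for a single change. If the change leaves the parameter constant, these points approach it from alternating sides in the golden ratio. A cascade of logarithmic length occurs for every location of the change if the absolute eccentricity exceeds $(2+\sqrt5)/2$ times the absolute change in the parameter. This constant is sharp. We also determine a second constant that marks the end of cascades for uncountably many exceptional locations. The results allow weakly dependent data.

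## 1. Introduction

Binary segmentation (Vostrikova, 1981) turns a test for one change into an estimator of several. If the CUSUM statistic is large, the sample is cut at the maximizing point, and both parts are treated in the same way. For changes in the mean this works because the noise-free CUSUM process attains its maximum at a true change-point; see Venkatraman (1992) and Fryzlewicz (2014).

For a parameter $\theta(P)=\iint h\,dP\,dP$ with a symmetric kernel $h$, there are two CUSUM processes to choose from. Let $U_{a,b}$ be the U-statistic of $X_{a+1},\dots,X_b$. On a segment $I=(a,b]$ of length $\ell\ge4$, the *first-vs-full* and *first-vs-last* processes are

$$
D_I^F(k)=k\,(U_{a,a+k}-U_{a,b}),\qquad 
D_I^L(k)=\frac{k(\ell-k)}{\ell}\,(U_{a,a+k}-U_{a+k,b}),\qquad 2\le k\le \ell-2 .
$$

Binary segmentation starts from $(0,n]$. If $\max_k|D_I(k)|>\lambda_n\sqrt\ell$, it cuts $I$ at $a+\hat k$, where $\hat k$ is the smallest maximizer, and continues on both parts. Let $N_n^F$ and $N_n^L$ be the total numbers of cuts.

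Dehling, Vogel and Wendler (2026) compared the two tests. They showed that the effect of a change from $F$ to $G$ is governed by the difference $\Delta=\theta(F)-\theta(G)$ and the *eccentricity*

$$
\rho=\iint h\,dF\,dG-\tfrac12\{\theta(F)+\theta(G)\}.
$$

Both tests are consistent unless $\Delta=\rho=0$. The maximizers are consistent if $|\rho|$ is small relative to $|\Delta|$, but need not be otherwise (their Proposition 2.12 and Example C.2).

Chen, Cai, Zhou and Ma (2026) study this displacement for *first-vs-last* and propose a profile estimator that avoids it. Their Proposition 2 locates the peaks when $\Delta=0$, which gives the first cut in Theorem 2.5 below. Zhao, Jiang and Shao (2022) estimate changes in general parameters under a condition on mixtures, their Assumption 2.3, which here means $|\Delta|>2|\rho|$. Misplaced cuts also arise for piecewise linear signals (Fryzlewicz, 2026).

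A misplaced cut leaves the change inside one of the two parts, and that part is tested again. Does the procedure recover, and after how many false cuts? We know of no earlier treatment of this question.

As an illustration, take Gini's mean difference and independent normal observations whose mean shifts at time $[n/3]$. The following happens as $n\to\infty$.

- (S1) *First-vs-full* makes exactly one cut, at the right place.
- (S2) *First-vs-last* cuts at the sample fractions $0.577,\ 0.202,\ 0.424,\ 0.282,\ 0.367,\ 0.314,\dots$, and the number of cuts tends to infinity.

The general picture depends on the single number

$$
r=\frac{\Delta}{2\rho}.
$$

- (A) With a polynomial threshold, *first-vs-full* makes $O(K\log\log n)$ cuts for any configuration of $K$ changes.
- (B) For one change, it makes boundedly many cuts if $r\ne1$, apart from countably many locations. For $r=1$, the order $\log\log n$ is attained.
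- (C) For $r=0$, *first-vs-last* turns into the golden section search of Kiefer (1953). It makes $\log_\varphi(n/\lambda_n^2)+O(1)$ cuts, where $\varphi=(1+\sqrt5)/2$.
- (D) The logarithmic order persists for every location if $|r|<\sqrt5-2$. If $|r|>\sqrt5-2$, the number of cuts is bounded for almost every location.

Section 2 states the results, Section 3 applies them to three kernels, and Section 4 concludes. The proofs are in the appendices.

## 2. Asymptotic results

The observations $X_1,\dots,X_n$ form a row of a triangular array. Their laws $P_1,\dots,P_n$ satisfy $P_i=P_{i+1}$ unless $i$ is one of the change-points $0<k_1<\dots<k_K<n$. For real $0\le a<b\le n$, put

$$
\vartheta_{a,b}=\theta\Big(\frac1{b-a}\int_a^bP_{\lceil u\rceil}\,du\Big).
$$

We write *whp* for "with probability tending to one". The letters $c,C$ denote positive constants that do not depend on $n$. The following is assumed throughout.

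**Assumption 2.1.**

1. The integrals $\iint h\,dP_i\,dP_j$ exist and are bounded uniformly in $i,j,n$.
2. There are numbers $\omega_n\ge1$ such that the event
$$
E_n=\big\{\sqrt{b-a}\,|U_{a,b}-\vartheta_{a,b}|\le\omega_n\ \text{ for all integers } 0\le a\le b-2\le n-2\big\}
$$
holds whp.
3. The threshold satisfies $\omega_n=o(\lambda_n)$ and $\lambda_n=o(\sqrt n)$.

**Remark 2.2.**

1. For independent data and a bounded kernel, one may take $\omega_n=C\sqrt{\log n}$. Lemma A.1 also covers unbounded kernels and absolutely regular data.
2. The proofs are unchanged if the threshold is multiplied on each segment by a data-dependent factor in $[c,C]$.
3. Lowering the threshold can only add cuts. The lower bounds below therefore remain valid when a fixed critical value is used.

### 2.1. First-vs-full with any number of changes

**Theorem 2.3.**

1. Suppose that $\lambda_n\ge n^\varepsilon\omega_n$ for some $\varepsilon>0$. Then whp
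$$
N_n^F\le C_\varepsilon\,K\log\log n ,
$$
where $C_\varepsilon$ depends only on $\varepsilon$. The number $K$, the change-points and the laws may all depend on $n$.
2. Suppose that $K$ and the laws of the regimes are fixed, that $k_j=[n\tau_j]$ with $0<\tau_1<\dots<\tau_K<1$, and that $(\Delta,\rho)\neq(0,0)$ at each change. Then every change-point lies within $o_P(n)$ of a *first-vs-full* cut.

Part (1) needs no condition on the sizes of the changes or on their spacing. It rests on the fact that $D_I^F$ uses only initial parts of $I$. Its noise-free version is linear before the first change. After the last change, it behaves as if all earlier regimes were pooled into one.

### 2.2. First-vs-full with one change

From now on there is one change, from $F$ to $G$, at $k^\star=[n\tau]$. Here $F$, $G$ and $\tau\in(0,1)$ are fixed, and $\rho\ne0$.

We say that a procedure *settles* at $\tau$ if, for some integer $m\ge0$:

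- it makes exactly $m+1$ cuts whp;
- the first $m$ cuts, divided by $n$, converge in probability to points other than $\tau$;
- the last cut is whp within $C\omega_n\sqrt n=o(n)$ of $k^\star$.

**Theorem 2.4.**

1. If $r\ne1$, then *first-vs-full* settles at all but countably many $\tau$.
2. If $r=1$, then for every $\tau$ we have $N_n^F\ge\log_2\log(n/\lambda_n^2)-C$ whp.

For $\lambda_n=n^\gamma$, part (2) shows that the order $\log\log n$ in Theorem 2.3 cannot be improved.

### 2.3. First-vs-last with one change

Let $\hat k_1,\hat k_2,\dots$ be the positions of the *first-vs-last* cuts in the order in which they are made.

**Theorem 2.5.** Let $r=0$. For every $\tau$, whp,

$$
\big|N_n^L-\log_\varphi(n/\lambda_n^2)\big|\le C .
$$

Moreover, for every $\delta>0$ there is a $j_0$ such that, whp,

$$
\left|\frac{\hat k_{j+1}-k^\star}{\hat k_j-k^\star}+\frac1\varphi\right|\le\delta\qquad\text{for all } j_0\le j<N_n^L .
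$$

When $r=0$, the noise-free process vanishes at the true change-point, so one might expect any change in $\theta$ to end the cascade. This is not so. Let

$$
r_1=\sqrt5-2\approx0.236,
$$

and let $r_2\approx0.315$ be the unique solution of $r(2+\sqrt{2-2r})=1$ in $(0,1/2)$.

**Theorem 2.6.**

1. If $|r|<r_1$, then for every $\tau$, whp,
$$
c\log(n/\lambda_n^2)\le N_n^L\le C\log(n/\lambda_n^2).
$$
2. If $r_1<|r|<r_2$, then *first-vs-last* settles at Lebesgue-almost every $\tau$. For uncountably many $\tau$, however, $N_n^L\to\infty$ in probability.
3. If $|r|\ge r_2$, then it settles at all but countably many $\tau$.

The proofs rescale the current segment to $[0,1]$ after each cut. The relative position of the change then follows an explicit interval map. This point of view is familiar from the analysis of line search algorithms (Pronzato, Wynn and Zhigljavsky, 2000).

## 3. Examples

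### 3.1. Gini's mean difference

For $h(x,y)=|x-y|$ we have $\rho=\int(F-G)^2\,dx$. Every pure shift in location gives $\Delta=0$ and $\rho>0$, so Theorem 2.5 applies. For *first-vs-full* and $r=0$, the criterion in Appendix B.3 shows that the first cut is correct and final whenever $\tau\ge0.22$. Together with the map in Appendix B.4, this gives (S1) and (S2).

Example C.2 of Dehling et al. (2026) takes $F$ and $G$ uniform on $[0,1]$ and $[1,3]$, with $\tau=1/2$. Then $\Delta=-1/3$, $\rho=1$ and $r=-1/6$. Although the scale doubles, $|r|<r_1$, and *first-vs-last* makes of order $\log(n/\lambda_n^2)$ cuts.

That example also describes the *first-vs-full* maximizer as inconsistent. This part does not hold. Since $1+r-\tau\le\tau$, Appendix B.3 shows that *first-vs-full* makes exactly one cut there, at the right place.

### 3.2. The sample variance

For $h(x,y)=(x-y)^2/2$, Proposition 3.3 of Dehling et al. (2026) gives

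$$
r=\frac{\sigma_F^2-\sigma_G^2}{(\mu_F-\mu_G)^2}
$$

in terms of the means and variances. *First-vs-last* thus produces a cascade for every location if

$$
(\mu_F-\mu_G)^2>(2+\sqrt5)\,|\sigma_F^2-\sigma_G^2| .
$$

The exceptional case for *first-vs-full* occurs when the variance drops by exactly the squared shift in the mean.

### 3.3. Kendall's tau

Let $F$ be the standard bivariate normal law, and let $G$ be its shift by $(\mu,\mu)$ with $\mu\ne0$. Kendall's tau is zero in both regimes, while $\rho=\{2\Phi(\mu/\sqrt2)-1\}^2>0$. *First-vs-last* reports $\log_\varphi(n/\lambda_n^2)+O(1)$ changes in dependence, although the two components are independent at all times.

## 4. Conclusion

As tests, neither construction dominates the other. As building blocks of binary segmentation, they have worst cases of different order. For a fixed number of changes and polynomial thresholds, *first-vs-full* makes $O(\log\log n)$ cuts, while *first-vs-last* can make of order $\log n$. Both can make false cuts, so neither is consistent in general.

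We have not determined the exact growth constant for $0<|r|<r_1$, or whether Theorem 2.3 (1) holds for logarithmic thresholds. Weighted CUSUM processes lead to different maps and constants. No weight, however, removes the zero of the noise-free *first-vs-last* process at the change-point when $r=0$.

## Appendix A. Conditions for Assumption 2.1

Let $\beta(m)$ bound the absolute regularity coefficient between $\sigma(X_i,\,i\le k)$ and $\sigma(X_i,\,i\ge k+m)$, uniformly in $k$ and $n$.

**Lemma A.1.** Parts (1) and (2) of Assumption 2.1 hold in each of the following cases.

1. The kernel is bounded, the observations are independent, and $\omega_n=C\sqrt{\log n}$ with $C$ large.
2. For some $q\ge2$, the moments $E|h(X_i,X_j)|^q$, $i\neq j$, and all integrals $\iint|h|^q\,dP_i\,dP_j$ are uniformly bounded. Further, $\beta(m)=O(m^{-\kappa})$ with $\kappa>0$, and $\omega_n=n^\gamma$ with $\gamma>2/q+1/(2+2\kappa)$.

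*Proof.* Suppose first that $|h|\le H$, and choose $m$ with $(n/m)\beta(m)\to0$. Divide the indices into consecutive blocks of length $m$, coloured cyclically with three colours. Assign each pair $i<j$ to the first colour that neither index has.

Fix a colour and delete its blocks. The remaining indices form groups of size at most $2m$, separated by gaps of length $m$. By the coupling lemma of Berbee (1979), the joint law of the groups is within total variation distance $(n/m)\beta(m)$ of the product of their laws. We may therefore work under the product law.

Take a segment of length $\ell\ge m$, and sum $h(X_i,X_j)$ over its pairs assigned to the fixed colour. The mean of this sum differs from the corresponding sum of $\iint h\,dP_i\,dP_j$ by at most $2Hm\ell$. The sum depends on at most $\ell/m+2$ groups, and each group can change it by at most $4Hm\ell$. By the inequality of McDiarmid (1989), it deviates from its mean by more than $u$ with probability at most

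$$
2\exp\{-u^2/(24H^2m\ell^3)\}.
$$

Take a union bound over segments and add the three colours. The diagonal terms of $\vartheta_{a,b}$ contribute $O(H/\ell)$. Hence $E_n$ holds whp with $\omega_n=CH\sqrt{m\log n}$, the bound being trivial for $\ell<m$. Part (1) is the case $m=1$.

For part (2), truncate $h$ at $H=n^{2/q}\log n$. By Markov's inequality, whp no observed kernel value is affected. The truncation changes each $\vartheta_{a,b}$ by $O(H^{1-q})=O(1/n)$. Now take $m=\lceil n^{1/(1+\kappa)}\log n\rceil$. ∎

## Appendix B. Proofs of Section 2

All arguments are deterministic on the event $E_n$, for $n$ large. This reduction is standard in the analysis of binary segmentation; see Fryzlewicz (2014).

### B.1. Preliminaries

The *profiles* of a segment $I=(a,b]$ of length $\ell$ are

$$
\Psi_I^F(t)=t\,(\vartheta_{a,a+t\ell}-\vartheta_{a,b}),\qquad
\Psi_I^L(t)=t(1-t)\,(\vartheta_{a,a+t\ell}-\vartheta_{a+t\ell,b}),
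$$

extended by zero to $t\in\{0,1\}$. We write $\|\cdot\|$ for the supremum norm on $[0,1]$.

**Lemma B.1.** For either procedure, $I$ is cut if $\sqrt\ell\,\|\Psi_I\|\ge2\lambda_n$, and is not cut if $\sqrt\ell\,\|\Psi_I\|\le\lambda_n/2$. If $I$ is cut at $a+\hat t\ell$, then

$$
|\Psi_I(\hat t)|\ \ge\ \|\Psi_I\|-C\omega_n/\sqrt\ell\ \ge\ (1-\eta)\|\Psi_I\|,\qquad \eta=\eta_n=2C\omega_n/\lambda_n\to0. \tag{B.1}
$$

*Proof.* The function $t\,\vartheta_{a,a+t\ell}$ is $t^{-1}$ times the integral of a bounded function over $[0,t]^2$. It is therefore Lipschitz, uniformly in $I$. The same holds for $(1-t)\vartheta_{a+t\ell,b}$, and hence for both profiles. So $\max_k|\Psi_I(k/\ell)|\ge\|\Psi_I\|-C/\ell$.

On $E_n$ we also have $|D_I(k)-\ell\Psi_I(k/\ell)|\le2\omega_n\sqrt\ell$ for all $k$. The claims follow because $\omega_n=o(\lambda_n)$. ∎

We say that $(a,b]$ *contains* $k_j$ if $a<k_j<b$. A segment containing no change has profile zero and is not cut.

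Suppose that $I$ contains one change, at relative position $x$, and that $\rho\neq0$. Put

$$
g_{x,\alpha}(t)=x(1-t)(\alpha-x/t).
$$

From the identity

$$
\theta(pF+(1-p)G)=\theta(G)+(\Delta+2\rho)p-2\rho p^2 \tag{B.2}
$$

we obtain $\Psi_I=2\rho\,\psi_x$, where

$$
\psi^F_x(t)=\begin{cases}t(1-x)(r-x),&t\le x,\\ g_{x,\,1+r-x}(t),&t\ge x,\end{cases}
\qquad
\psi^L_x(t)=\begin{cases}-g_{1-x,\,1-r}(1-t),&t\le x,\\ g_{x,\,1+r}(t),&t\ge x.\end{cases}
\tag{B.3}
$$

Up to the factor $2\rho$, these are the limit functions in Theorem 2.9 of Dehling et al. (2026). Both satisfy $\|\psi_x\|\le Cx(1-x)$.

The function $g=g_{x,\alpha}$ is strictly concave, with $g(1)=0$ and $g'(x)=1-\alpha x$. Direct expansion gives

$$
g(x)=x(1-x)(\alpha-1),\qquad g(x)-g(t)=x(t-x)(\alpha-1/t), \tag{B.4}
$$

and, for $\alpha>0$,

$$
g(t)=\alpha x\Big\{(1-t^*)^2-\frac{(t-t^*)^2}{t}\Big\},\qquad t^*=\sqrt{x/\alpha}. \tag{B.5}
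$$

Note that $x<t^*<1$ if and only if $x<\alpha<1/x$.

Call $x\in(0,1)$ a *stop* if $|\psi_x|$ has the unique maximizer $x$ and both one-sided derivatives there are nonzero. Call $x$ a *move* if $|\psi_x|$ has a unique maximizer $t\ne x$. After a cut at $t$, the relative position of the change becomes

$$
S(x)=\frac xt\quad(t>x),\qquad S(x)=\frac{x-t}{1-t}\quad(t<x).
$$

**Lemma B.2.** In the one-change model, suppose that $\tau,S(\tau),\dots,S^{m-1}(\tau)$ are moves. Then there are at least $m$ cuts whp. If in addition $S^m(\tau)$ is a stop, the procedure settles at $\tau$.

*Proof.* The function $\psi_x(t)$ is jointly continuous. By Lemma B.1 and induction on $j\le m$, the segment containing $k^\star$ after $j$ cuts has length of order $n$. Its endpoints divided by $n$ converge, and the relative position of $k^\star$ tends to $S^j(\tau)$.

Suppose that $S^m(\tau)$ is a stop. Each formula in (B.3) is continuously differentiable in $(x,t)$ near $t=x$. Hence

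$$
|\psi_x(t)|\le|\psi_x(x)|-c\,|t-x|
$$

for all $t$ and all $x$ near $S^m(\tau)$. By (B.1), the next cut is within $C\omega_n\sqrt n$ of $k^\star$.

If one of the two parts still contains $k^\star$, its length $\ell'$ is of order $n$. Its relative position $x'$ satisfies $x'(1-x')\le C\omega_n/\sqrt n$. Thus $\sqrt{\ell'}\,\|\psi_{x'}\|\le C\omega_n$, and this part is not cut. ∎

### B.2. Proofs of Section 2.1 (Any number of changes)

*Proof of Theorem 2.3.* Part (1). Any two visited segments are nested or disjoint. Hence at most $2K-1$ different nonempty sets of change-points occur as the set contained in a visited segment. The segments containing a given set form a chain, in which each member arises from the previous one by a single cut. It suffices to show that each chain has at most $C_\varepsilon\log\log n$ members.

For a member $I=(a,b]$, let $u\ge1$ be the distance from $a$ to its first change-point, and $v\ge1$ the distance from its last change-point to $b$. Each step of the chain reduces one of $u,v$ and keeps the other. Call a step *fast* if it multiplies $uv$ by at most $\sqrt\eta$. Since $1\le uv\le n^2$ and $\eta\le n^{-\varepsilon/2}$, there are at most $8/\varepsilon$ fast steps.

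Suppose that the cut lies before the first change-point. The profile is linear on $[0,u/\ell]$, so (B.1) gives $\hat t\ell\ge(1-\eta)u$. The step is fast.

Suppose now that the cut lies after the last change-point. Put $x=1-v/\ell$. The step multiplies $v$ by

$$
\zeta=\frac{\hat t-x}{1-x}.
$$

Let $F$ be the average of the laws in $I$ up to the last change-point, and let $G$ be the law after it. On $[x,1]$, the profile is that of a single change from $F$ to $G$.

If this pair has $\rho=0$, the profile is linear on $[x,1]$, so $\zeta\le\eta$. Otherwise the profile equals $2\rho g$ there, with $g=g_{x,\alpha}$ and $\alpha=1+r-x$. By (B.1),

$$
|g(\hat t)|\ge(1-\eta)\max_{[x,1]}|g|>0.
$$

There are three cases.

*(i) $g(\hat t)<0$.* Concavity gives $|g(\hat t)|\le(1-\zeta)|g(x)|$. Hence $\zeta\le\eta$, and the step is fast.

*(ii) $g(\hat t)>0$ and $\alpha\ge1/x$.* The function $\alpha-1/t$ is concave and nonnegative on $[x,1]$, so $\alpha-1/\hat t\ge\zeta(\alpha-1)$. By (B.4), $g(x)-g(\hat t)\ge\zeta^2g(x)$. Hence $\zeta\le\sqrt\eta$, and the step is fast.

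*(iii) $g(\hat t)>0$ and $\alpha<1/x$.* Positivity forces $\alpha>x$. So $x<t^*<1$, and (B.5) gives

$$
|\hat t-t^*|\le\sqrt\eta\,(1-t^*). \tag{B.6}
$$

It remains to bound the length of a run of consecutive steps of type (iii). During such a run the left endpoint is fixed, and therefore so are $F$, $G$ and $r$. Define

$$
w=\frac{1+r}{2x}-1>0,\qquad\text{so that}\qquad t^*=(1+2w)^{-1/2}.
$$

From $t^*>x\ge1/n$ and $1/n\le1-\hat t\le2(1-t^*)\le2w$, we get

$$
\frac1{2n}\le w\le n^2 \tag{B.7}
$$

at every step of the run.

The next position is $x/\hat t$, so the next value $w'$ satisfies $1+w'=(1+w)\hat t$. By (B.6),

$$
w'\le f(w)+\sqrt\eta\,w,\qquad 
f(w)=\Big(1+\frac{w^2}{1+2w}\Big)^{1/2}-1\le\min\Big\{\frac w4,\ \frac{w^2}2,\ \sqrt{\frac w2}\Big\}.
$$

This recursion does not involve $r$. At each step, either $w'\le2\sqrt\eta\,w$ or $w'\le\min\{w/2,\,w^2,\,\sqrt{2w}\}$. In particular, $w$ decreases.

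By (B.7), the first alternative occurs at most $C_\varepsilon$ times. Under the second, $O(\log\log n)$ steps bring $w$ from $n^2$ down to $4$. Three more bring it to $1/2$, and another $O(\log\log n)$ bring it below $1/(2n)$. There are at most $1+8/\varepsilon$ runs, which proves part (1).

Part (2). Suppose that for some small $\delta>0$, some $j$ and infinitely many $n$, there is an outcome in $E_n$ with no cut within $\delta n$ of $k_j$. By Lemma B.1, the final segment $I_n$ containing $k_j$ satisfies $\|\Psi^F_{I_n}\|\le C\lambda_n/\sqrt n\to0$.

Along a subsequence, $I_n/n$ converges to an interval with $\tau_j$ in its interior. The limiting profile vanishes, so $\theta$ takes the same value at the average law of every initial subinterval. Apply this to the first two regimes in the interval. The polynomial (B.2) is then constant on an interval of values of $p$. This forces $\Delta=\rho=0$, a contradiction. ∎

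### B.3. Proofs of Section 2.2 (First-vs-full with one change)

*Proof of Theorem 2.4.* Part (1). Put $\alpha=1+r-x$ and $g=g_{x,\alpha}$. The function $\psi_x^F$ is linear on $[0,x]$, concave on $[x,1]$, and zero at both ends. Together with (B.4) and (B.5), this gives the following classification.

- If $\alpha\le x$, then $\psi_x^F\le0$ and $g(x)<0$. So $x$ is a stop.
- If $\alpha>1/x$, then $\psi_x^F\ge0$, $g(x)>0$ and $g'(x)<0$. So $x$ is a stop.
- If $x<\alpha<1/x$, compare $g(t^*)$ with $-g(x)$. The point $x$ is a move, with $S(x)=\sqrt{x(1+r-x)}>x$, if
$$
\big(\sqrt{x(1+r-x)}-x\big)^2>x(1-x)(x-r). \tag{B.8}
$$
It is a stop if the reverse strict inequality holds.

For $r=0$, the moves are the points $x<1/2$ with $\sqrt{x(1-x)}<\sqrt2-1$. They all lie below $0.22$, as used in Section 3.1.

The unclassified points satisfy either $\alpha x=1$ or the quartic equation $4\alpha x=\{1+r-(1-x)(x-r)\}^2$. There are finitely many of them. Since $S$ is injective on the moves, only countably many orbits reach them.

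Suppose that an orbit consists of moves only. It increases to a limit $x_\infty\in(0,1]$ with $x_\infty^2=x_\infty(1+r-x_\infty)$, that is, $r=2x_\infty-1$. Passing to the limit in (B.8) gives $0\ge x_\infty(1-x_\infty)^2$. Thus $x_\infty=1$ and $r=1$. For $r\ne1$, the claim now follows from Lemma B.2.

Part (2). For $r=1$ we have $\psi_x^F\ge0$ and $x<t^*<1$ for all $x$. With $y=1-x$,

$$
\|\psi_x^F\|\ge xy^2,\qquad 1-x/t^*=1-\sqrt{1-y^2}\ge y^2/2 .
$$

Put $\xi=(\lambda_n/\sqrt n)^{1/4}\to0$. Consider a segment $(0,\ell]$ containing $k^\star$ with $y\ge\xi$. Here $\ell\ge cn$ and $x\ge c$. The segment is cut, because $\sqrt\ell\,\|\psi_x^F\|\ge c\sqrt n\,\xi^2=c\lambda_n/\xi^2$.

The profile increases on $[0,t^*]$, and $t^*-x\ge c\xi^2$. Hence (B.1) and (B.5) give

$$
\hat t\ge t^*-C(\omega_n/\sqrt n)^{1/2}=t^*-o(\xi^2).
$$

So the cut lies to the right of $k^\star$, and the next value of $y$ is at least $y^2/4$.

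By induction, after $j$ cuts we have $y_j/4\ge(y_0/4)^{2^j}$, and cutting continues as long as the right-hand side is at least $\xi$. This yields at least $\log_2\log(1/\xi)-C$ cuts. Finally, $\log(1/\xi)=\frac18\log(n/\lambda_n^2)$. ∎

### B.4. Proofs of Section 2.3 (First-vs-last with one change)

The substitution $(r,x,t)\mapsto(-r,1-x,1-t)$ changes only the sign of $\psi_x^L(t)$. We may therefore assume $r\ge0$. Put

$$
e=\frac1{1+r},\qquad S_+(x)=\sqrt{(1+r)x},\qquad S_-(x)=1-\sqrt{(1-r)(1-x)},
$$

where $S_-$ is needed only for $r<1/2$.

**Lemma B.3.** There is a number $s\in(0,1]$ with the following properties.

1. Points $x<\min\{e,s\}$ are moves with $S(x)=S_+(x)>x$. Points $x>s$ are moves with $S(x)=S_-(x)<x$. Points in $(e,s)$ are stops.
2. If $r\ge1/2$, then $s=1$. Otherwise $r<s<1$.
3. If $r<r_1$, then $s<e$. In this case $|\psi_s^L|$ has exactly two maximizers, and they lead to the positions $S_+(s)$ and $S_-(s)$.
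4. If $r_1<r<1/2$, then $s>e$, $s>(3+r)/4$, and
$$
d:=S_-(s)=\frac{r\,(2+\sqrt{2-2r})}{1+r}.
$$
In particular, $d<e$ if and only if $r<r_2$.

*Proof.* The function $\psi^L_x$ is convex on $[0,x]$ and concave on $[x,1]$. It vanishes at both ends, and $\psi_x^L(x)=rx(1-x)\ge0$.

By (B.5), its unique maximizer is $\sqrt{x/(1+r)}$ if $x<e$, and $x$ otherwise. It takes negative values if and only if $x>r$. In that case its unique minimizer is $1-\sqrt{(1-x)/(1-r)}$. The extreme values are $x(1-x)A(x)^2$ and $-x(1-x)B(x)^2$, where

$$
A(x)=\begin{cases}\dfrac{\sqrt{1+r}-\sqrt x}{\sqrt{1-x}},&x<e,\\[2mm] \sqrt r,&x\ge e,\end{cases}
\qquad
B(x)=\begin{cases}0,&x\le r,\\[1mm] \dfrac{\sqrt{1-r}-\sqrt{1-x}}{\sqrt x},&x>r.\end{cases}
$$

The derivative of $z\mapsto(\sqrt\alpha-z)/\sqrt{1-z^2}$ has the sign of $z\sqrt\alpha-1$. Hence $A$ is positive and nonincreasing, with limit $\sqrt r$ at $1$. For $r<1$, the function $B$ increases strictly on $(r,1)$, with limit $\sqrt{1-r}$.

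For $r<1/2$, let $s$ be the unique solution of $A(s)=B(s)$. For $r\ge1/2$ we have $A>B$, and we put $s=1$. If $e<x<s$, the left derivative of $\psi_x^L$ at $x$ is positive by convexity, and the right derivative is $1-(1+r)x<0$. This proves (1) and (2).

For $r=0$ we have $s=1/2<e$. For $0<r<1/2$,

$$
B(e)-A(e)=\sqrt{1-r^2}-2\sqrt r ,
$$

which has the sign of $r_1-r$. This proves (3), and also $s>e$ in (4).

For $r>r_1$ we have $B((3+r)/4)^2=(1-r)/(3+r)<r$, so $s>(3+r)/4$. Finally, solving $B(s)=\sqrt r$ gives $\sqrt{1-s}=(\sqrt{1-r}-\sqrt2\,r)/(1+r)$. This yields the formula for $d$. ∎

Write $N=N_n^L$. After $j$ cuts, let $\ell_j$ be the length of the segment containing $k^\star$, and let $x_j$ be the relative position of $k^\star$ in it.

*Proof of Theorem 2.6 (1).* Since $s<e$, we have $0<S_-(s)<S_+(s)<1$. Choose an interval $J=[\delta_0,1-\delta_0]$, with $\delta_0>0$, whose interior contains these two points and $\tau$. Consider the compact set

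$$
\mathcal M=\{(x,t)\in J\times[0,1]:\ |\psi_x^L(t)|=\|\psi_x^L\|\}.
$$

By Lemma B.3, every $(x,t)\in\mathcal M$ has $t\notin\{0,x,1\}$. A cut at $t$ leads to a position in $(x,S_+(s)]$ or in $[S_-(s),x)$, and hence in the interior of $J$.

The ratio $|\psi_x^L(t)|/\|\psi_x^L\|$ is continuous on $J\times[0,1]$. By (B.1), for large $n$ every actual cut with $x\in J$ therefore has $(x,\hat t)$ in any prescribed neighbourhood of $\mathcal M$. Induction gives

$$
x_j\in J\quad(j\le N),\qquad c\le\ell_{j+1}/\ell_j\le1-c\quad(j<N). \tag{B.9}
$$

On $J$, the norm $\|\psi_x^L\|$ is bounded away from $0$ and $\infty$. Lemma B.1 gives $\ell_{N-1}\ge c\lambda_n^2$ and $\ell_N\le C\lambda_n^2$. Therefore

$$
c\lambda_n^2\le\ell_N\le C\lambda_n^2. \tag{B.10}
$$

Since $\ell_0=n$, the claim follows from (B.9) and (B.10). ∎

*Proof of Theorem 2.5.* Put $y_j=\min\{x_j,1-x_j\}$ and $\epsilon_j=(\omega_n/\sqrt{\ell_j})^{1/2}$. By (B.9) and (B.10),

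$$
\sum_{j<N}\epsilon_j\le C(\omega_n/\lambda_n)^{1/2}\to0 .
$$

We claim that

$$
\frac{\ell_{j+1}}{\ell_j}=\sqrt{y_j}+O(\epsilon_j),\qquad y_{j+1}=\chi(y_j)+O(\epsilon_j),\qquad \chi(y)=\min\{\sqrt y,\,1-\sqrt y\}. \tag{B.11}
$$

By symmetry, suppose that the cut satisfies $\hat t>x_j$. Then (B.1) and (B.5) give $\hat t=\sqrt{x_j}+O(\epsilon_j)$. They also give $A(x_j)^2\ge B(x_j)^2-C\epsilon_j^2$.

For $r=0$, the function $A^2-B^2$ vanishes at $1/2$ and has a strictly negative continuous derivative on $J$. Thus $x_j\le1/2+C\epsilon_j^2$, and so $x_j=y_j+O(\epsilon_j^2)$. Now (B.11) follows from $\ell_{j+1}=\hat t\ell_j$ and $x_{j+1}=x_j/\hat t$.

On $(0,0.28]$ we have $\chi(y)\ge1.6y$. On $[0.28,0.5]$, the map $\chi$ has Lipschitz constant less than $0.95$ and takes values in $[0.29,0.48]$. Its fixed point there is $\varphi^{-2}$. Hence $y_j$ enters $[0.28,0.5]$ after boundedly many steps and stays there. From then on,

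$$
|y_{j+1}-\varphi^{-2}|\le0.95\,|y_j-\varphi^{-2}|+C\epsilon_j .
$$

It follows that $\sum_{j<N}|y_j-\varphi^{-2}|\le C$, and that $|y_j-\varphi^{-2}|\le C(0.95)^j+o(1)$ uniformly in $j\le N$.

By (B.11), $\log\ell_N=\log n-N\log\varphi+O(1)$. Together with (B.10), this gives the formula for $N$.

If $x_j$ is near $\varphi^{-2}$, the next cut lies to the right of $k^\star$. Its distance from $k^\star$, divided by $\ell_j$, is near $\varphi^{-1}-\varphi^{-2}$. Moreover, $\ell_{j+1}/\ell_j$ is near $\varphi^{-1}$, and $x_{j+1}$ is near $\varphi^{-1}=1-\varphi^{-2}$. The following step is the mirror image of this one. This proves the second claim. ∎

*Proof of Theorem 2.6 (3).* For any $r>r_1$, the only possible unclassified points are $e$ and $s$. Only countably many orbits reach them, and we disregard these.

On $(0,e)$, each step multiplies $x$ by at least $1+r$. On $(s,1)$, each step multiplies $1-x$ by at least $\sqrt{(1-r)/(1-s)}>1$. So no orbit stays in either interval forever. For $r\ge1/2$, every orbit therefore reaches a stop.

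For $r<1/2$, an orbit leaving $(s,1)$ lands in $(d,s)$. If $r\ge r_2$, then $d\ge e$, and this is a stop. Lemma B.2 completes the proof. ∎

*Proof of Theorem 2.6 (2).* Here $0.236<r<0.316$ and $d<e<s<1$. Since $s>(3+r)/4$, we also have

$$
d>(1+r)/2,\qquad S_-'\ge S_-'(s)>1\ \text{ on }[s,1). \tag{B.12}
$$

*Step 1: uncountably many infinite orbits.* The inverse $S_-^{-1}(x)=1-(1-x)^2/(1-r)$ maps $(d,1)$ onto $(s,1)$. Its iterates tend to $1$ uniformly on $[d,e]$. Also $S_+^{-1}(1)=e$. For all large $k$, the map $\phi_k=S_+^{-1}\circ S_-^{-k}$ therefore sends $[d,e]$ into $(d,e)$.

Fix such a $k$ and any sequence $(m_i)$ with values in $\{k,k+1\}$. The nested compact sets $\phi_{m_1}\circ\dots\circ\phi_{m_j}([d,e])$ have a common point. Its orbit consists of moves: one step $S_+$, then $m_1$ steps $S_-$, one step $S_+$, then $m_2$ steps $S_-$, and so on. Different sequences give different points. By Lemma B.2, $N_n^L\to\infty$ for each of them.

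*Step 2: expansion.* Define $T:[d,1]\to[d,1]$ as $S_+$ on $[d,e)$ and as $S_-$ on $(s,1]$. On $H=[e,s]$, let $T$ be the doubling map of $H$, with two affine branches of slope $2$. We show that

$$
\inf\,(T^m)'\to\infty\qquad(m\to\infty). \tag{B.13}
$$

For $x\in[d,e)$, (B.12) gives $z=S_+(x)>(1+r)/\sqrt2>0.874>e$. Unless $z\in H$, the next step is $S_-$. We call these two steps a *pair with value $z$*. Its derivative is

$$
\frac{(1+r)\sqrt{1-r}}{4z\sqrt{1-z}}\ \ge\ \frac{0.27}{z\sqrt{1-z}}\ \ge\ 
\begin{cases}0.87,&z\ge0.874,\\ 1,&z\ge0.92,\\ 1.27,&z\ge0.95.\end{cases}
$$

If $z<0.95$, then

$$
1-S_-(z)>\sqrt{0.05(1-r)}>(1-r)/4>1-s .
$$

In that case, unless the orbit enters $H$, another pair follows at once, with value $S_+(S_-(z))$. This value increases in $z$ and in $r$. Evaluation at $r=0.236$ shows that it exceeds $0.92$ for $z\ge0.874$, and exceeds $0.95$ for $z\ge0.92$.

Consequently, an orbit that starts in $[d,e)$ and avoids $H$ completes a pair with value at least $0.95$ within three consecutive pairs. This group of pairs has derivative at least $0.87\cdot1.27>1.1$.

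Every finite orbit splits into such groups, single steps in $(s,1)$, single steps in $H$, and a bounded number of leftover steps. The leftover steps occur only on entering $H$ or at the end of the orbit. Since $T'\ge1/2$ on every branch, (B.13) follows from (B.12).

*Step 3: almost every orbit reaches a stop.* Let $\Sigma$ be the set of points whose $T$-orbit never enters $H$. We show that its Lebesgue measure $|\Sigma|$ is zero, using the variation estimate of Lasota and Yorke (1973); see also Rychlik (1983).

Choose $m$ such that $V=T^m$ has $\sigma=1/V'\le1/8$. The map $V$ has finitely many monotone branches. On each of them, $\sigma$ is a product of bounded, continuous, monotone functions. We can therefore refine the branches into finitely many intervals $Z$ with $\operatorname{var}_Z\sigma\le1/8$.

Let $\mathcal Lf$ be the density of the image of $f(x)\,dx$ under $V$. Then

$$
\operatorname{var}\mathcal Lf\le\sum_Z\operatorname{var}(f\sigma\mathbf 1_Z)
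\le\sum_Z\Big(\tfrac18\operatorname{var}_Zf+\tfrac38\sup_Z|f|\Big)
\le\tfrac12\operatorname{var}f+C\|f\|_1 .
$$

The last step uses $\sup_Z|f|\le\operatorname{var}_Zf+|Z|^{-1}\int_Z|f|$. Thus the functions $\mathcal L^j1$ have uniformly bounded variation and constant integral. By Helly's theorem, a subsequence converges in $L^1$ to a function $f\ge0$ of bounded variation.

Since $V^{-1}\Sigma=\Sigma$, we have $\int_\Sigma f=|\Sigma|$. Every point outside $\Sigma$ eventually enters $H$ and stays there. Hence $f=0$ almost everywhere outside $\Sigma\cup H$.

Suppose that $|\Sigma|>0$. Then $f$ is positive at one of its continuity points in $\Sigma$, and hence on an open interval $O$ disjoint from $H$. Almost every point of $O$ lies in $\Sigma$.

As long as the images $T^j(O)$ avoid $(e,s)$, they are open intervals, each within one branch. By (B.13), their lengths would tend to infinity, so some image meets $(e,s)$. A nonempty open subset of $O$ thus lies outside $\Sigma$, a contradiction. Hence $|\Sigma|=0$.

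Finally, every infinite $S$-orbit enters $[d,1]$, and then lies in $\Sigma$. The inverse branches of $S$ are polynomials, so the starting points of such orbits form a null set. Apart from these and the countably many orbits reaching $e$ or $s$, every orbit reaches a stop. Lemma B.2 completes the proof. ∎
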